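# Inverse-Ackermann Bounds on the Density of Leafless Elementary Trapping Sets in Variable-Regular LDPC Codes of Large Girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a low-density parity-check (LDPC) code with variable degree $d_v\ge3$, an $(a,b)$ leafless elementary trapping set (LETS) satisfies $b/a\le d_v-2$, with equality for a simple cycle. Dehghan and Banihashemi proved that the smallest $b$ for a given $a$ is NP-hard to approximate within any factor. In this paper, we determine how small a ratio $b/a$ can nevertheless be guaranteed when the size $a$ is left free. For fixed $d_v$, a fixed positive design rate and girth above a constant, the answer is $d_v-2-\Theta(2^{-\alpha(\Delta)})$, where $\Delta$ bounds the check degrees and $\alpha$ is the inverse Ackermann function. We give a randomized polynomial-time algorithm that finds such a LETS in every such code. We also construct codes in which no elementary trapping set, of any size, improves the last term by more than a constant factor. For $d_v\ge4$ and large $\Delta$, these codes have no elementary absorbing set.

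## I. Introduction

The error floor of LDPC codes under iterative decoding is commonly explained by *trapping sets* [1]. An $(a,b)$ trapping set consists of $a$ variable nodes that leave $b$ check nodes unsatisfied. In variable-regular codes, the most studied ones are the *leafless elementary trapping sets (LETSs)* [2], [3]. The ratio $b/a$ measures how tightly such a set is held together. It is zero for the support of a codeword, and leaflessness forces it to be at most $d_v-2$, where $d_v$ is the variable degree. In a graph without 4-cycles, a shortest cycle attains $d_v-2$. Search algorithms such as that of [3] start from cycles and expand them into denser structures.

McGregor and Milenkovic [4] proved hardness of approximation for several kinds of trapping sets. Dehghan and Banihashemi [5] treated LETSs and *elementary absorbing sets (EABSs)*. They showed, in particular, that minimizing $b$ for a given $a$ is NP-hard to approximate within any factor. More recently, Jia *et al.* [6] proved NP-completeness of the minimum distance problem for regular Tanner graphs. The reduction of [5] selects a size $a$ at which every LETS has $b=0$, and shows that it is hard to decide whether one exists. This excludes guarantees relative to the optimum, but says nothing about absolute guarantees on $b/a$.

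Suppose, then, that the size is left free. How small a ratio can always be found? The answer also limits how far the result of [5] can be strengthened. To show that it is hard to tell a code having a LETS with $b=0$ from a code whose LETSs all have $b/a>d_v-2-\epsilon$, one needs codes of the second kind to exist.

In this paper, we determine the smallest such $\epsilon$ up to a constant factor. Fix $d_v\ge3$ and a positive design rate, assume that the girth exceeds a constant depending on the rate, and let the check degrees be at most $\Delta$. We prove that a LETS with $b/a\le d_v-2-c\,2^{-\alpha(\Delta)}$ always exists, for a constant $c>0$, and can be found in expected polynomial time. Conversely, for any rate, any girth and all large $\Delta$, we construct codes in which every elementary trapping set has $b/a\ge d_v-2-192\cdot2^{-\alpha(\Delta)}$. If the check degrees are unrestricted, both statements hold with the block length in place of $\Delta$. So a cycle can always be beaten in these codes, but not by any fixed margin. The results are asymptotic, and the constants are far outside the practical range.

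Bounds based on girth, such as those of [7], exclude only small trapping sets. The closest earlier results that we know for sets of all sizes concern $b=0$, and are stated for 2-regular subhypergraphs. In our terms, Dellamonica *et al.* [8] constructed 4-cycle-free Tanner graphs with $d_v=3$, $m$ check nodes and $\Omega(m\log m)$ variable nodes that have no elementary trapping set with $b=0$. Janzer, Sudakov and Tomon [9] showed that $m^{1+o(1)}$ variable nodes force one. We exclude almost the whole range of $b/a$.

Two of our tools have precedents. Random layers with rapidly growing degrees are due to Pyber, Rödl and Szemerédi [10]. Ackermann-type recursions for keeping nodes far apart, and pigeonhole arguments over intervals of levels, appear in the work of Alon *et al.* [11] and Alon [12] on augmented trees. Our proofs do not rely on the results of these papers.

The rest of the paper is arranged as follows. Section II gives definitions and notation. Section III presents the algorithm, and Section IV presents the matching construction and its consequence for EABSs. Section V concludes the paper.

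## II. Preliminaries

A Tanner graph $G=(U\cup W,E)$ is a simple bipartite graph with $n=|U|$ variable nodes and $m=|W|$ check nodes. Its *design rate* is $1-m/n$, and its *girth* is the length of its shortest cycle. All our Tanner graphs are *variable-regular*: every variable node has degree $d_v\ge3$. In the proofs, we write $k=d_v$.

For $S\subseteq U$, let $N(S)$ be the set of neighbors of $S$, and let $G(S)$ be the subgraph induced by $S\cup N(S)$. A nonempty set $S$ is an $(a,b)$ *elementary trapping set (ETS)* if $|S|=a$, every check node of $G(S)$ has degree one or two, and exactly $b$ of them have degree one. Those of degree two are *satisfied*. The *normal graph* [2] of an ETS has node set $S$ and one edge for each satisfied check node. An ETS is a *LETS* if its normal graph has minimum degree at least two. It is an *EABS* if this minimum degree exceeds $d_v/2$.

The *excess* $\mathrm{ex}(S)$ of an ETS is the number of edges of its normal graph minus $|S|$. Counting the edges of $G(S)$ gives
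$$\frac ba=d_v-2-\frac{2\,\mathrm{ex}(S)}{|S|}.\tag{1}$$
Deleting a node of degree at most one from the normal graph does not decrease the excess. By repeating this and then taking the best component, we can turn any ETS of positive excess into a connected LETS whose ratio $b/a$ is no larger.

A set $S\subseteq U$ is a *stopping set* if every check node of $G(S)$ has degree at least two. The *surplus* of a set $S$ is $|S|-|N(S)|$. Deleting a variable node lowers the surplus by at most one. It does not lower it at all if that node is the only neighbor in $S$ of some check node. Repeating deletions of the latter kind is called *peeling*, and ends in a stopping set.

For positive integers $y$, define the Ackermann hierarchy by
$$A_1(y)=2y,\qquad A_{j+1}(y)=A_j^{(y)}(y),$$
where the superscript denotes $y$-fold iteration. Thus $A_2(y)=y2^y$ and $A_{j+1}(2)=A_j(A_j(2))$. The value $A_j(y)$ is at least $2y$ and is monotone in both $j$ and $y$. We set $\alpha(\Delta)=\min\{j\ge1:A_j(2)\ge\Delta\}$. The other usual definitions of $\alpha$ differ from this one by at most an additive constant, so $\Theta(2^{-\alpha})$ does not depend on the choice.

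## III. Finding LETSs with a Small Ratio $b/a$

**Theorem 1.** *For every $d_v\ge3$ and $0<R<1$, there are constants $c>0$ and $g_0$ with the following property. Every Tanner graph with variable degree $d_v$, design rate at least $R$, girth at least $g_0$ and check degrees at most $\Delta$ contains a connected $(a,b)$ LETS with*
$$b/a\le d_v-2-c\,2^{-\alpha(\Delta)}.$$
*A randomized algorithm finds such a LETS in expected polynomial time.*

*Proof.* We may assume $\Delta\le n$. Write $\alpha=\alpha(\Delta)$. By Section II, it suffices to find an ETS with $\mathrm{ex}(S)/|S|=\Omega(2^{-\alpha})$. Implied constants depend only on $k$ and $R$.

Fix an integer $u_0\ge100$ with $\sum_{u\ge u_0}102u2^{-u}\le R/2$, and let $g_0=100u_0$. Note that $2^{1-u_0}\le R/8$. Put
$$L_0=2u_0+1,\quad L=2^\alpha L_0,\quad M=12kL,\quad y=4^\alpha2^M,\quad \Delta'=\lceil48kL_0y^2/R\rceil.$$
For $K\ge1$, let $h(K)$ be the least positive integer $h$ with $2^h\ge192hK$. Then $h(k\Delta')=O(2^\alpha)$, and so
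$$g^*=16\,h(k\Delta')+48\,h(200k)\,L+1=O(2^\alpha).$$
We proceed in six steps.

**Step 1.** (Raising the girth to $g^*$) Suppose that some variable nodes of a stopping set $S$ each have one designated edge, called the *exit*. Two of them *face each other within* $\rho$ if they are joined in $G(S)$ by a path of length at most $\rho$ whose first and last edges are their exits.

**Fact 1.** *Let $G(S)$ have girth greater than $4u$. A set of nodes with exits, no two of which face each other within $4u$, has size at most $2^{1-u}n$.*

Indeed, at least $2^{u-1}$ paths of length $2u$ begin with a given exit, and they end at distinct variable nodes. Suppose that two such paths, from different nodes of the set, had the same end. Removing their common final segment would leave a path of length at most $4u$ through both exits. The sets of ends are therefore disjoint, which proves Fact 1.

We begin with the stopping set obtained by peeling $U$. Its surplus is at least $Rn$. Suppose that the current stopping set $S$ has $G(S)$ of girth at least $100u$, where $u\ge u_0$ and $100u<g^*$. Take a maximal collection $\mathcal C$ of cycles in $G(S)$, of length less than $100(u+1)\le101u$, no two of which share a variable node. Give each variable node on these cycles an exit that is not on its cycle.

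Let $v\in C$ and $v'\in C'$, with $C,C'\in\mathcal C$, face each other through a path $P$ of length at most $10u$. By the girth, $P$ meets $C$ only in $v$, so $C\ne C'$. The graph $C\cup P$ has diameter at most $61u$. The girth thus also implies that no check node has three neighbors in $C\cup P$. The same holds for $C'\cup P$.

If the variable nodes of $C\cup P\cup C'$ form an ETS, it has positive excess and at most $106u\le2g^*$ nodes, and the proof is complete. Otherwise, some check node $z$ is adjacent to variable nodes $\bar v\in C$ and $\bar v'\in C'$ outside $P$. We call $z$ a *link* of $v$ and $v'$.

The closed walk through $v,\bar v,z,\bar v',v'$ and $P$ contains a cycle, because it uses each edge of $P$ once. Hence the distance from $v$ to $\bar v$ along $C$ and the distance from $v'$ to $\bar v'$ along $C'$ sum to at least $90u-2$. Each is at most $50.5u$, so each is at least $39u$. Thus $\bar v$ lies in the arc of length at most $23u$ opposite to $v$ on $C$, and similarly for $\bar v'$.

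Assume that the first outcome never occurs. We claim that every nonempty subcollection of $\mathcal C$ has a variable node that faces no variable node of the subcollection within $4u$.

Suppose not, and fix a cycle $C$ of the subcollection. For each variable node $v\in C$, choose a node $v'$ that it faces within $4u$, on a cycle $C_v$, and choose a link $z_v$. The links cannot all equal one node $z$. Indeed, any two neighbors of $z$ on $C$ are at distance at most two along $C$, so $z\ne z_v$ when $v$ is a neighbor of $z$.

There are thus consecutive variable nodes $v,w$ of $C$ with $z_v\ne z_w$. The nodes $v'$ and $w'$ face each other within $8u+2$, so they have a link $z$, and $C,C_v,C_w$ are distinct. The opposite arcs give three walks:

- from $z_v$ to $z_w$, of length at most $23u+4$, with its variable nodes on $C$;
- from $z_w$ to $z$, of length at most $23u+2$, with its variable nodes on $C_w$;
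- from $z$ to $z_v$, of length at most $23u+2$, with its variable nodes on $C_v$.

The first joins distinct nodes and shares no edge with the other two. Their union therefore contains a cycle of length at most $69u+8<100u$, a contradiction. This proves the claim.

We can now repeatedly select a node as in the claim and discard its cycle. Fact 1, applied to the selected nodes, gives $|\mathcal C|\le2^{1-u}n$. Delete the at most $102u2^{-u}n$ variable nodes of $\mathcal C$, and peel. By the maximality of $\mathcal C$, the girth is now at least $100(u+1)$.

Repeating this for $u=u_0,u_0+1,\dots$, we obtain a stopping set with surplus at least $Rn/2$ whose induced subgraph has girth at least $g^*$. We work in this subgraph from now on.

**Step 2.** (From tripods to an ETS) A *tripod* $F$ consists of three paths, called *legs*, that start at one variable node, the *center*, and are otherwise disjoint. The legs end at check nodes, called *terminals*. The *size* of a leg is its number of variable nodes, including the center. Let $N(F)$ be the set of all check nodes adjacent to variable nodes of $F$. Our legs will have size at most $3L$. Since $g^*>18L$, the variable nodes of a tripod and their neighbors induce a tree. In this tree, the terminals have degree one and all check nodes have degree at most two.

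A *family* $\mathcal F$ is a nonempty set of tripods, no two of which share a variable node. Let $B(\mathcal F)$ be the set of all its terminals. The *load* $\lambda(z)$ of a check node is the number of members $F$ with $z\in N(F)$.

**Fact 2.** *Let $d,K,\ell$ be positive integers, let $h=h(K)$, and let the girth exceed $16h\ell$. Suppose that a family $\mathcal F$ has legs of size at most $\ell$, and that*
$$|\mathcal F|>d\,|B(\mathcal F)|,\qquad\sum_{z\in N(F)}\lambda(z)\le Kd\quad\text{for all }F\in\mathcal F.$$
*Then an ETS with $\mathrm{ex}(S)/|S|\ge1/(12h\ell)$ can be found in expected polynomial time.*

To prove this, as long as some terminal is a terminal of at most $d$ members, delete those members. Both hypotheses are preserved, and the family stays nonempty. Afterwards, each $z\in B=B(\mathcal F)$ is a terminal of $m_z\ge2$ members. Let $f=|\mathcal F|$. A *flag* is a member together with one of its terminals, so there are $3f$ flags.

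Grow a random tree of members with $h$ levels. Its root is given by a uniformly random flag, whose terminal is the *entry* of the root. For each member of the tree, put its two terminals other than the entry in random order. Before the last level, attach at each of them a uniformly random other member with that terminal, which becomes the entry of the new member. At the last level, these terminals give $2^h$ flags, called *tips*. Each move is symmetric on flags, so every given tip is a uniformly random flag, and every given member of the tree is uniform on $\mathcal F$.

Any two nodes in the tree induced by one tripod are at distance at most $4\ell$. Suppose that members are glued in pairs at terminals in a tree pattern whose paths contain at most $4h$ members. By the girth, they then share no nodes other than those at which they were glued. This applies to a tree with $2h$ levels, so $f/d>|B|\ge4^h$. It also applies to two trees with $h$ levels that have a *junction*, meaning a tip of each with the same terminal and different members. Such trees share no other node.

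Put $\tau=f/(4hKd2^h)\ge1$, and take $t=\lfloor\tau\rfloor+1$ independent trees. Two given tips of different trees form a junction with probability
$$\sum_{z\in B}\frac{m_z(m_z-1)}{(3f)^2}\ge\frac1{2|B|}\ge\frac d{2f},$$
by the Cauchy–Schwarz inequality. The *branches* of a junction consist of the $2h$ members leading from the two roots to the two tips. Call the junction *clean* if none of these members shares an adjacent check node with a member of a third tree.

Each member shares an adjacent check node with at most $Kd$ members, itself included. Given the two trees, a junction thus fails to be clean with probability at most $2h\cdot Kd\cdot\tau2^h/f=1/2$. The number $Y$ of clean junctions satisfies
$$\mathbb E\,Y\ge\binom t2 4^h\frac d{4f}\ge\frac{t\,2^h}{64hK}\ge3t.$$
Since $Y\le t^24^h$, we have $Y\ge2t$ with probability at least $1/(t4^h)\ge n^{-2}$. Repeat the experiment until this happens.

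Let $S$ consist of the variable nodes on the branches of all clean junctions. Each tree contributes either nothing or a connected ETS of excess $-1$. Suppose that a check node is adjacent to the parts of two trees. By cleanness, these two trees have a clean junction and no third tree meets the check node. By the preceding girth argument, the check node is the terminal of that junction. Hence $S$ is an ETS with $\mathrm{ex}(S)\ge Y-t\ge Y/2$. As $|S|\le6h\ell Y$, Fact 2 follows.

**Step 3.** (The first family) Call a check node *big* if its degree in $G$ exceeds $\Delta'$. There are at most $kn/\Delta'$ big nodes. Take a maximal set $\mathcal F_0$ of variable-disjoint tripods whose terminals are big and whose legs have size at most $L_0$. We consider two cases.

*Case 1* ($|\mathcal F_0|<Rn/(24L_0)$): Delete the at most $Rn/8$ variable nodes of $\mathcal F_0$, and peel. Let $v$ be a remaining variable node with a big neighbor $z$. Some edge at $v$ other than $vz$ starts no leg of size at most $L_0$ that ends at a big node, since otherwise $\mathcal F_0$ would not be maximal. Make this edge the exit of $v$.

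No two such nodes face each other within $4u_0$, because the connecting path could be extended by one edge into a forbidden leg. By Fact 1, there are at most $Rn/8$ of them. Deleting them leaves a set of positive surplus with no big neighbors.

Regard each node of this set, with any three of its edges, as a tripod. Fact 2 applies with $d=\ell=1$ and $K=k\Delta'$. It gives $\mathrm{ex}(S)/|S|\ge1/(12h(k\Delta'))=\Omega(2^{-\alpha})$, as required.

*Case 2* ($|\mathcal F_0|\ge Rn/(24L_0)$): Here, the choice of $\Delta'$ gives
$$|\mathcal F_0|\ge2y^2|B(\mathcal F_0)|.\tag{2}$$
The loads may be spread over a very wide range, so Fact 2 is not yet useful. The remaining steps make them comparable.

**Step 4.** (Two operations on families) A family is *ranked* if it comes with a set $Z$ of check nodes and positive weights $\omega(z)$, $z\in Z$, such that the following hold.

- One terminal of each member is its *head* and lies in $Z$. The other two are its *tails*. The weight of a member is the weight of its head.
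- For every $D>0$, the members of weight at most $D$ put load at most $D$ on every check node.

The *density* of a ranked family is $|\mathcal F|/\sum_{z\in Z}\omega(z)$. Let $T(\mathcal F)$ be the set of its tails.

**Fact 3.** *Let a family have loads at most $\Lambda$ and satisfy $|\mathcal F|\ge2d|B(\mathcal F)|$, where $d>0$. Then it yields a ranked family $\mathcal F'$ of density one, with weights in $(d,\Lambda]$ and $|\mathcal F'|\ge d|T(\mathcal F')|$. Each new member uses only the variable nodes of its own old member, and the largest leg size does not increase.*

To see this, repeatedly choose a check node $z$ of largest load among the members not yet treated. Put it in $Z$, with this load as its weight, and treat all those members $F$ with $z\in N(F)$. To treat $F$, take the path from its center to $z$ as the head leg, and keep two old legs that share no edge with this path.

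The weights are chosen in nonincreasing order, so the resulting family is ranked. It has density one, and its tails lie in $B(\mathcal F)$. At most $d|B(\mathcal F)|\le|\mathcal F|/2$ members therefore have weight at most $d$. Removing these members, and removing their heads from $Z$, proves Fact 3.

**Fact 4.** *Let a ranked family have density $\rho$ and legs of size at most $L$. Suppose that its weights are covered by $q$ disjoint intervals, and that $|\mathcal F|\ge4q|T(\mathcal F)|$. Then, for one of the intervals $I$, there is a ranked family on $Z'=\{z\in Z:\omega(z)\in I\}$, of density at least $\rho/4$, all of whose terminals lie in $Z'$. Each new member is built from three old members, and no old member is used twice. If the old head and tail legs have sizes at most $p$ and $p'$, the new ones have sizes at most $p$ and $2p'+p$.*

For each interval, form a graph on $T(\mathcal F)$ whose edges are the members with weight in that interval, each joining its two tails. By the girth, this graph has no parallel edges or triangles. Order its edges by weight, breaking ties arbitrarily.

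As long as some edge $F$ has a smaller edge $F_1$ at one end and a smaller edge $F_2$ at the other, remove all three and form a new tripod. It has the center and the head leg of $F$. Its tail legs follow those of $F$ and continue through $F_1$ and $F_2$ to their heads. The three legs are disjoint by the girth.

When the process stops, each remaining edge is the smallest at one of its ends. At most $|T(\mathcal F)|$ edges thus remain for each interval, and we have formed at least $(|\mathcal F|-q|T(\mathcal F)|)/3\ge|\mathcal F|/4$ tripods. By averaging, those from some interval have density at least $\rho/4$. A new member of weight at most $D$ is built from old members of weight at most $D$, so the new family is ranked. This proves Fact 4.

**Step 5.** (Descending the Ackermann hierarchy) For $j=\alpha,\alpha-1,\dots,1$, we construct a ranked family $\mathcal F$ and an integer $s\ge y$ such that

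- the weights lie in $(s^2,A_j(s)^2]$;
- the density is at least $4^{j-\alpha}$;
- $|\mathcal F|\ge4^{j-\alpha}s^2|T(\mathcal F)|$.

For $j=\alpha$, take $s=y$ and apply Fact 3 to (2), noting that the loads are at most $\Delta\le A_\alpha(2)$.

Given the family for some $j\ge2$, let $s_0=s$ and $s_{i+1}=A_{j-1}(s_i)$. Then $s_s=A_j(s)$, so the $s$ intervals $(s_i^2,s_{i+1}^2]$, $0\le i<s$, cover the weights. Since $s\ge4^\alpha$, Fact 4 applies with $q=s$. It selects an interval $(s_i^2,A_{j-1}(s_i)^2]$, and we replace $s$ by $s_i$. The first two conditions for $j-1$ are immediate. The third follows from the second, since every new tail lies in $Z'$ and has weight greater than $s_i^2$.

Head legs keep size at most $L_0$. The bound on the tail size plus $L_0$ starts at $2L_0$ and doubles at each application. All legs therefore have size at most $L$ throughout. For $j=1$, we have a family with loads at most $4s^2$ and
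$$|B(\mathcal F)|\le|T(\mathcal F)|+|Z|\le4^\alpha|\mathcal F|/s^2.\tag{3}$$

**Step 6.** (Removing the remaining imbalance) For $\theta\in\{s,2s,\dots,2^{M-1}s\}$, define
$$\psi_\theta(F)=\sum_{z\in N(F)}\min\{\lambda(z)/\theta,\ \theta/\lambda(z)\}.$$
Summed over $\theta$, each check node contributes at most $4$, and $|N(F)|\le3kL$. Since $M=12kL$, we can fix $\theta$ with $\sum_F\psi_\theta(F)\le|\mathcal F|$.

Call $z$ *busy* if its present load is at least $\theta$. A busy node contributes exactly $\theta$ to $\sum_F\psi_\theta(F)$, so there are at most $|\mathcal F|/\theta$ busy nodes. Moreover, $\theta\le2^Ms\le s^2/4^\alpha$, so (3) gives $|B(\mathcal F)|\le|\mathcal F|/\theta$.

Keep the members with $\psi_\theta(F)\le2$, which are at least half of the family. In each of them, the check nodes that are not busy have total load at most $2\theta$. Shorten each leg as follows. Walk along it from the center until reaching a busy check node, or a variable node other than the center that has a busy neighbor. End the leg at that busy check node or busy neighbor. If neither is reached, keep the whole leg. At most four variable nodes of a member now have busy neighbors, so each member is adjacent to at most $4k$ busy nodes.

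The new family $\mathcal F_1$ has at most $2|\mathcal F|/\theta$ terminals. Hence $|\mathcal F_1|\ge(\theta/4)|B(\mathcal F_1)|$, and its loads are at most $4\theta^2$. Apply Fact 3 with $d=\theta/8$. The resulting weights are covered by $q=\lceil\log_2(32\theta)\rceil$ disjoint intervals $(D,2D]$ with $D\ge\theta/8$. Since $\theta\ge2^{36}$, we have $\theta/8\ge4q$, and we can apply Fact 4.

The result is a family $\mathcal F_2$ with legs of size at most $3L$, loads at most $2D$, and $|\mathcal F_2|>(D/4)|B(\mathcal F_2)|$. No operation has increased a load, and each member of $\mathcal F_2$ comes from three members of $\mathcal F_1$. Therefore, with loads now taken in $\mathcal F_2$,
$$\sum_{z\in N(F)}\lambda(z)\le12k\cdot2D+6\theta\le40kD\qquad\text{for all }F\in\mathcal F_2.$$
Fact 2 applies with $d=\lfloor D/4\rfloor\ge D/5$, $K=200k$ and $\ell=3L$. It gives
$$\frac{\mathrm{ex}(S)}{|S|}\ge\frac1{36\,h(200k)\,L}=\Omega(2^{-\alpha}).$$

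Finally, the maximal collections in Steps 1 and 3 are found greedily by breadth-first search, and values of $A_j$ need only be computed until they exceed $n$. All steps other than the sampling in Fact 2 thus run in deterministic polynomial time. ∎

Some girth assumption is needed in Theorem 1. Take a high-rate Tanner graph with variable degree $d_v-1$ and no 4-cycles, and add one check node adjacent to all variable nodes. Every ETS then has at most two nodes, and none has positive excess.

## IV. Codes Without Dense LETSs or EABSs

**Theorem 2.** *For every $d_v\ge3$, $0<R<1$ and $g$, there is a $\Delta_0$ with the following property. For all integers $n\ge\Delta\ge\Delta_0$, there is a Tanner graph with $n$ variable nodes of degree $d_v$, design rate at least $R$, girth at least $g$ and check degrees at most $\Delta$, in which every $(a,b)$ ETS satisfies*
$$b/a\ge d_v-2-192\cdot2^{-\alpha(\Delta)}.$$

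*Proof.* Put
$$J=\alpha(\Delta)-4,\qquad\ell=2^J,\qquad D_1=A_{J+2}(2),\qquad D_{t+1}=A_2(D_t).$$
For $J\ge1$, we have $A_{J+1}(2)\ge4\ell$, and so $D_1\ge16^\ell$. For large $\Delta_0$, it follows that
$$\ell\ge\max\{g,4\},\qquad D_1\ge100k/(1-R),\qquad D_{t+1}\ge D_t^{6\ell}.$$
We proceed in three steps.

**Step 1.** (The construction) Start with $2n$ variable nodes and no check nodes. Each variable node has $k$ free *sockets*, giving $N=2kn$ in total. The *distance* between two free sockets is the least number of variable nodes on a path joining their variable nodes in the current graph. Two sockets of the same node are at distance one. A set of free sockets is *$\delta$-separated* if all its pairwise distances are at least $\delta$.

Let $\Pi_1,\Pi_2,\dots$ be independent uniformly random partitions of all $N$ sockets. The groups of $\Pi_t$ have size $D_t$, except possibly for one smaller group. Check nodes are added in rounds $t=1,2,\dots$. Round $t$ receives an $\ell$-separated set $X$ of free sockets. For each group of $\Pi_t$ that meets $X$, it creates one check node attached to the sockets of $X$ in that group. No variable node has two sockets in $X$, so the graph remains simple.

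The rounds are scheduled by procedures $P_j(X)$, $0\le j\le J$, whose input is an $\ell/2^j$-separated set of free sockets.

- $P_0(X)$ performs the next round with $X$.
- For $j\ge1$, let $t$ be the index of the next round. $P_j(X)$ splits $X$ into at most $D_t$ classes that are $\ell$-separated in the current graph. It then calls $P_{j-1}$ on each class in turn.

The splitting can be done greedily. For $t\ge2$, the current check degrees are at most $D_{t-1}$, so fewer than $(kD_{t-1})^\ell\le D_t$ sockets are at distance less than $\ell$ from a given socket. For $t=1$, $k$ classes suffice.

**Fact 5.** *When its turn comes, each class is $\ell/2^{j-1}$-separated.*

Consider a path between two sockets of the class at that time. If it uses no check node created since $P_j(X)$ began, it has at least $\ell$ variable nodes. Otherwise, its part before the first new check node joins two distinct sockets of $X$ in the graph as it was when $P_j(X)$ began. This part has at least $\ell/2^j$ variable nodes. So does the part after the last new check node, and the two parts are disjoint. This proves Fact 5, so all calls are valid.

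**Fact 6.** *If the next round has index $t$ when $P_j$ is called and index $t'$ when it returns, then $D_{t'}\le A_{j+2}(D_t)$.*

This is clear for $j=0$. For $j\ge1$, there are at most $D_t$ calls of $P_{j-1}$, so induction gives $D_{t'}\le A_{j+1}^{(D_t)}(D_t)=A_{j+2}(D_t)$.

The set of all sockets is 1-separated, and we run $P_J$ on it. This attaches every socket. Let $t_{\max}$ be the largest $t$ with $D_{t+1}\le\Delta$. Since $A_{J+2}(D_1)=A_{J+3}(2)<\Delta$, Fact 6 shows that at most $t_{\max}$ rounds take place. All check degrees are thus at most $\Delta$. Round $t$ creates at most $2N/D_t$ check nodes, so
$$\text{rounds }t,t+1,\dots\text{ together create at most }4N/D_t\text{ check nodes.}\tag{4}$$

**Step 2.** (Choice of the partitions) Call two sockets *$t$-joined* if they lie in one group of some $\Pi_i$ with $i\le t$. The probability that each of $p$ given disjoint pairs lies within a group of $\Pi_i$ is at most
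$$\prod_{r=1}^p\frac{D_i}{N-2r+1}\le\left(\frac{6D_i}N\right)^p.$$
Here we used $\prod_{r=1}^p(N/2-r+1)\ge(N/2e)^p$. By independence, all $p$ pairs are $t$-joined with probability at most $(12D_t/N)^p$.

**Fact 7.** *With probability at least $3/4$, the following holds for all $t$ and all $1\le a\le nD_t^{-5\ell}$. No set of $a$ variable nodes contains more than $(1+1/\ell)a$ disjoint $t$-joined pairs of sockets.*

Let $p=\lfloor(1+1/\ell)a\rfloor+1$, so that $a<p\le2a$. For given $t$ and $a$, the failure probability is at most
$$\binom{2n}a\frac{(k^2a^2/2)^p}{p!}\left(\frac{12D_t}N\right)^p\le\left(\frac{6n}a\right)^a\left(\frac{9kD_ta}n\right)^p\le\left[6(9kD_t)^2\left(\frac an\right)^{1/\ell}\right]^a\le D_t^{-a}.$$
The sum over $a$ and $t$ is at most $4/D_1<1/4$, which proves Fact 7.

A cycle with $i$ variable nodes gives $i$ disjoint $t_{\max}$-joined pairs. There are at most $(2nk^2)^i$ choices for its nodes and sockets. The expected number of cycles with fewer than $\ell$ variable nodes is therefore at most
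$$\sum_{i<\ell}(12kD_{t_{\max}})^i\le D_{t_{\max}}^{2\ell}\le\Delta/4\le n/4.$$
Fix partitions for which Fact 7 holds and there are at most $n$ such cycles. Delete exactly $n$ variable nodes, including one from each of these cycles, and discard isolated check nodes. The resulting graph $G$ has girth at least $2\ell\ge g$. By (4), it has at most $8kn/D_1\le(1-R)n$ check nodes.

**Step 3.** (Counting satisfied check nodes) Let $S$ be an ETS of size $a$ in $G$. Call round $t$ *late* if $D_t\ge\ell N/a$. By (4), the late rounds give at most $4a/\ell$ edges of the normal graph of $S$. If all rounds are late, then $\mathrm{ex}(S)\le0$, and we are done by (1).

Otherwise, let $t^*$ be the last round that is not late. Let $\Gamma$ be the spanning subgraph of the normal graph whose edges come from rounds before $t^*$. If $t^*\ge2$, then
$$D_{t^*-1}^{6\ell}\le D_{t^*}<2k\ell n/a,$$
and so $a\le nD_{t^*-1}^{-5\ell}$. By Fact 7, a component of $\Gamma$ with $a'$ nodes has at most $(1+1/\ell)a'$ edges. This is also true for $t^*=1$, when $\Gamma$ has no edges.

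Mark the nodes of $S$ that have a socket attached in round $t^*$. Those sockets were $\ell$-separated when the round began. Hence each marked node has only one of them, and marked nodes are at distance at least $\ell-1$ from each other in $\Gamma$. The number of edges from round $t^*$ is at most half the number of marked nodes. We charge $1/2$ to each marked node, and consider a component of $\Gamma$ with $a'$ nodes.

*Case 1* ($a'<\ell/2$): The component is a tree, by the girth, and has at most one marked node. Its edges and charges total at most $a'$.

*Case 2* ($a'\ge\ell/2$): The balls of radius $\ell/2-1$ around its marked nodes are disjoint, and each has at least $\ell/2$ nodes. There are thus at most $2a'/\ell$ marked nodes. The edges and charges total at most $(1+2/\ell)a'$.

Adding the late rounds gives $\mathrm{ex}(S)\le6a/\ell$. By (1),
$$b/a\ge d_v-2-12/\ell=d_v-2-192\cdot2^{-\alpha(\Delta)}.\qquad∎$$

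Unequal check degrees are essential in Theorem 2. Consider a $(d_v,d_c)$-regular graph with $d_c>d_v$ and girth greater than $16h(2d_v^2)$. Fact 2 applies to its single variable nodes, with $d=\lceil d_c/d_v\rceil-1$ and $K=2d_v^2$. It gives a LETS with $b/a\le d_v-2-1/(6h(2d_v^2))$, however large $d_c$ is.

**Theorem 3.** *For $d_v=3$, Theorems 1 and 2 hold for EABSs. For every $d_v\ge4$, $0<R<1$ and $g$, there is a $\Delta$ such that, for every $n\ge\Delta$, some Tanner graph with $n$ variable nodes of degree $d_v$, design rate at least $R$, girth at least $g$ and check degrees at most $\Delta$ has no EABS.*

*Proof.* For $d_v=3$, EABSs and LETSs coincide. For $d_v\ge4$, every node of an EABS has at least three satisfied neighbors, so $b/a\le d_v-3$. Apply Theorem 2 with $\Delta\ge\Delta_0$ and $\alpha(\Delta)\ge8$, for which $192\cdot2^{-\alpha(\Delta)}<1$. ∎

## V. Conclusion

We studied the smallest ratio $b/a$ that can be guaranteed for a LETS of unrestricted size. For variable-regular codes of fixed variable degree, fixed positive design rate and sufficiently large constant girth, it is $d_v-2-\Theta(2^{-\alpha(\Delta)})$. A randomized polynomial-time algorithm attains this guarantee, and even exhaustive search cannot improve its last term by more than a constant factor.

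For these codes, a strengthening of the hardness result of [5] that covers LETSs of all sizes cannot have a gap reaching $d_v-2-c\,2^{-\alpha(\Delta)}$. Theorem 2 shows that the codes needed for a slightly smaller gap do exist. Our algorithm does not control the size of the set it returns, so it gives no bound when $a$ is prescribed. We have not determined the smallest girth for which Theorem 1 holds; the proof uses $g_0\ge10^4$.
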